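# Certified Unlearning with Rare Retrains on Every Logistic Regression Dataset

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how often a certified unlearning algorithm must fall back on retraining. For logistic regression, low retrain rates have been observed on benchmarks, but existing guarantees depend on the regularization or on the scale or distribution of the covariates. We remove this dependence. We introduce AUNT (Assumption-free UNlearning via Tripwires), which stores $\tilde O(d^2)$ numbers and reads the retained data only when it retrains. On every dataset of $n$ samples in $\mathbb R^d$, with any positive regularization and a fixed budget for excess training loss, a random request of size $k$ triggers a retrain with probability $\tilde O(kd/n)$. The resulting deletion capacity $n/d$ is optimal up to logarithms, even with $o(n)$ bits of memory. If the labels follow a logistic model, the same rate holds at excess loss $O(d/n)$, still for arbitrary covariates. Our certificate replaces the Hessian at the minimizer with leverage scores of a Gibbs distribution, which control the deletion of any group of samples.

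## 1 Introduction

A trained model may have to forget some of its training samples. Certified unlearning asks for an update that is indistinguishable from training without them (Ginart et al., 2019). A common design checks a cheap certificate and retrains when the check fails (Guo et al., 2020), so its cost is governed by its *retrain rate*.

The UNCLE algorithm (Anonymous, 2026) certifies a Newton step for logistic regression from the local geometry of the loss. On nine benchmarks it serves random requests under mild regularization, at a smaller cost in accuracy than its predecessor. Its certificate is sound on every input, but its success rate is only measured. This leads to our question:

> *Is a low retrain rate a property of benign data, or is there a certificate that rarely fails on any dataset, however weak the regularization and however skewed the covariates?*

We construct such a certificate and show that the number of deletions it supports is nearly optimal.

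### 1.1 Formal Definition

The data are $(x_i,y_i)\in\mathbb R^d\times\{0,1\}$ for $i\in S=[n]$, with $n\ge2$. For $\lambda>0$ and $I\subseteq S$, let

$$\ell_i(\theta)=\log(1+e^{x_i^\top\theta})-y_ix_i^\top\theta,\qquad L_I(\theta)=\sum_{i\in I}\ell_i(\theta)+\frac\lambda2\|\theta\|^2 .$$

A training algorithm $\mathcal M$ produces a state. An unlearning algorithm $\mathcal U$ receives the state and the samples in a request $T\subseteq S$. It either answers from these alone or *retrains*, which gives it access to $R=S\setminus T$. Hyperparameters are fixed in advance and reused on $R$.

**Definition 1.** Write $P\approx_{\varepsilon,\delta}Q$ if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for all events $E$. The pair $(\mathcal M,\mathcal U)$ is

- *$(\varepsilon,\delta)$-certified* if $\mathcal U(\mathcal M(S),T)\approx_{\varepsilon,\delta}\mathcal U(\mathcal M(R),\emptyset)$ for all $S,T$;
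- *$(\alpha,\gamma)$-accurate* if, for all $S,T$, the output satisfies $L_R(\theta)\le\min L_R+\alpha n$ with probability at least $1-\gamma$.

The *retrain rate* on $S$ at size $k$ is the probability of a retrain, over the algorithm's coins and a uniformly random $T$ of size $k$. As in the evaluation of UNCLE, we allow a 50% retrain budget. The *deletion capacity* is the largest size up to which the rate stays at most $1/2$.

We write $\sigma(z)=1/(1+e^{-z})$ and $\|v\|_A=\sqrt{v^\top Av}$. The letters $c,C$ denote universal constants. The notation $\tilde O$ hides powers of $\log(nd/(\varepsilon\delta))$ and nothing that depends on $\lambda$ or the covariates.

### 1.2 One Sample Can Defeat the Newton Step

Let $d=1$. Take $q$ copies each of $(1,0)$ and $(1,1)$, and one sample $(M,1)$. Fix $q,\lambda$ and let $M\to\infty$. The minimizer solves

$$q\tanh(\theta/2)+\lambda\theta=M\sigma(-M\theta).$$

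It is therefore $(2+o(1))\log M/M$, and the Hessian there is $\Theta(\log M)$. After a copy of $(1,1)$ is deleted, the gradient is $1/2+o(1)$. The Newton step lands at $-\Theta(1/\log M)$, where the loss is $\Omega(M/\log M)$. Gaussian noise wide enough to mask this error is just as harmful.

An accurate algorithm that certifies and masks one Newton step must therefore retrain on about half of all single deletions. The large sample acts as a wall, which a Hessian describes poorly. A general dataset may contain $\Omega(n)$ walls.

### 1.3 Our Contributions

**A certificate without curvature.** Fix $\beta>0$, and put $f_i=\beta\ell_i$ and $f_0=\beta\lambda\|\theta\|^2/2$. Let $\pi_I\propto e^{-\beta L_I}$ be the Gibbs distribution, and let $\mu,\Sigma$ be the mean and covariance of $\pi_S$. For convex $f$ and independent $\theta,\theta'\sim\pi_S$, define the *leverage*

$$h(f)=\mathbb E\langle\nabla f(\theta),\theta-\mu\rangle=\tfrac12\mathbb E\langle\nabla f(\theta)-\nabla f(\theta'),\theta-\theta'\rangle\ge0 .$$

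With $h_i=h(f_i)$, integration by parts gives

$$h_0+h_1+\dots+h_n=d.\tag{1}$$

**Theorem 1.1 (Informal, see Theorem D.1).** *For every request $T$ and every point $a$ near $\mu$,*

$$\mathrm{TV}(\pi_S,\pi_R)\le\tilde O(1)\cdot\Big(\Big\|\sum_{i\in T}\nabla f_i(a)\Big\|_\Sigma+\sum_{i\in T}h_i\Big).$$

The first term is an analogue of Cook's (1977) distance and is computed from the deleted samples. The second is additive, even though samples can mask one another's influence. No bound on the Hessian or its variation is needed.

**The AUNT algorithm.** By (1), the leverages define a probability distribution. We store about $d$ indices drawn from it, called *tripwires*. A request with large total leverage is unlikely to miss them all. Set

$$\beta=\frac{3d}{\alpha n},\qquad \Lambda=\log\frac{100(n+d+1)}{\delta},\qquad \eta=\frac{c_0\,\varepsilon}{\Lambda^2\log^2(\Lambda/\varepsilon)},$$

where $c_0$ is a small universal constant. Below, $C_0$ is a large one.

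> **Algorithm 1: AUNT**
>
> **Training on $S$.**
> 1. Store the empirical mean $\hat\mu$ and covariance $\hat\Sigma$ of $N=\lceil C_0d^2\Lambda^5/\eta^2\rceil$ independent draws from $\pi_S$.
> 2. Store a list $W$ of $m=\lceil d\Lambda/\eta\rceil$ independent indices, each equal to $i$ with probability $h_i/d$.
>
> **Unlearning $T$.**
> 1. If $T$ meets $W$, or if $\|\sum_{i\in T}\nabla f_i(\hat\mu)\|_{\hat\Sigma}>\eta$, replace the state by training afresh on $R$.
> 2. Return a draw from $\mathcal N\big(\hat\mu,\ \hat\Sigma/(128^2\Lambda)\big)$.

A request that does not retrain takes $O(kd+d^2)$ arithmetic operations.

**Theorem 1.2 (See Theorem B.2).** *For $\alpha,\varepsilon,\delta\in(0,1]$, AUNT is $(\varepsilon,\delta)$-certified and $(\alpha,\delta)$-accurate. On every dataset and for every $\lambda>0$, its retrain rate is $\tilde O\big(kd/(\varepsilon\alpha n)\big)$.*

**Unlearning at statistical accuracy.** In a regular model, discarding half of the data costs order $d/n$ in loss. Theorem 1.2 is vacuous at that accuracy, but an assumption on the labels alone restores the rate.

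**Theorem 1.3 (See Theorem C.1).** *Let the covariates be arbitrary and let the labels be independent with $\Pr[y_i=1]=\sigma(x_i^\top\theta^\circ)$. Suppose $\lambda\|\theta^\circ\|^2\le d$. With probability at least $1-1/n$ over the labels, AUNT with $\alpha=3d/n$ has retrain rate $\tilde O\big(kd/(\varepsilon^2n)\big)$.*

**A matching lower bound.** A more elaborate update cannot improve the worst-case capacity.

**Theorem 1.4 (Informal, see Theorem E.1).** *Every $(1/5,1/20)$-accurate algorithm whose state has at most $cn$ bits has deletion capacity $\tilde O(n/d)$ on some dataset.*

Fix $\alpha\le1/5$ and $\varepsilon$, let $\delta=1/\mathrm{poly}(n)$, and let all input numbers have $O(\log n)$ bits. Then the optimal worst-case capacity is $\tilde\Theta(n/d)$ for every memory budget between $\tilde O(d^2)$ and $cn$ bits.

### 1.4 Related Work

The guarantees of Guo et al. (2020), Sekhari et al. (2021) and Regehr et al. (2026) involve Lipschitz constants together with strong convexity or a norm bound. Sekhari et al. obtain capacity $n/d^{1/4}$ for population risk and arbitrary requests when such quantities are constant. Theorem 1.4 rules out that order for the training objective once they are unrestricted. Heinzler et al. (2026) calibrate noise to the retained set. Doikov & Koloskova (2026) combine anisotropic noise with Newton iterations on the retained data, and their iteration bound grows as the regularization weakens. We take from UNCLE the observation that the noise geometry may depend on the retained samples. To our knowledge, no earlier retrain-rate bound is free of the regularization and of both the scale and the distribution of the covariates.

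Ullah et al. (2021) derive unlearning from total-variation stability for Lipschitz losses on bounded domains. Soloff et al. (2024) obtain assumption-free average stability by bagging, which does not control an unbounded loss. Gibbs distributions are standard in private optimization (Bassily et al., 2014), and Gaussian noise with a data-dependent covariance appears in Brown et al. (2021).

At $\beta=1$, our $h_i$ is the Bayesian hat-value of Plummer (2025), who studies it as a local diagnostic. We show that it certifies finite group deletions. Bounding total variation by applying a Poincaré-type inequality to a density ratio is classical (see Guillin et al., 2009).

Munteanu et al. (2018) rule out small coresets for general logistic regression. Cherapanamjeri et al. (2025) prove memory lower bounds for unlearning halfspaces under worst-case requests. Our lower bound also uses deletions to expose hidden constraints. To handle random requests and a retraining fallback, it uses a random monotone formula in the style of Talagrand (1996).

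## 2 Discussion and Limitations

**Summary of our contributions.** Rare retraining requires neither strong regularization nor benign covariates. Every logistic regression dataset supports about $n/d$ random deletions from a small state, and some support no more.

**Future work.** Our lower bound does not address the dependence on $\alpha$ and $\varepsilon$, or the case of logistic labels. It would also be useful to find a cheap substitute for the Gibbs leverages.

**Limitations.** Accuracy here refers to the retained training objective. We assume exact sampling and integration during training, much as UNCLE assumes exact minimization. Training costs far more than one ordinary fit, so we claim no speedup at benchmark sizes. Requests must not depend on the algorithm's coins, and only the output is certified, not the state. The lower bound does not cover algorithms that read the retained data on every request, as UNCLE does.

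## 3 AI Disclosure and Reproducibility Statement

This paper was written by an AI model and reports no experiments. The appendices contain all proofs.

## A Facts About Log-Concave Distributions

Let $\theta$ have a log-concave density on $\mathbb R^d$ with covariance $\Sigma$.

**(F1)** (Lovász & Vempala, 2007.) For $v\neq0$, the variable $X=v^\top\theta$ has density at most $1/\|v\|_\Sigma$. Consequently $\mathbb E(X-\mathbb EX)_+=\frac12\mathbb E|X-\mathbb EX|\ge\|v\|_\Sigma/8$.

**(F2)** (Klartag, 2023.) There is a number $1\le\psi\le C\sqrt{\log(2d)}$, depending only on $d$, such that every integrable, locally Lipschitz $g$ satisfies

$$\mathbb E|g-\mathbb Eg|\le\psi\,\mathbb E\|\nabla g\|_\Sigma,\qquad \operatorname{Var}g\le\psi^2\,\mathbb E\|\nabla g\|_\Sigma^2 .$$

Bizeul et al. (2026) give $\psi=O(1)$, which we do not need.

**(F3)** (Carbery & Wright, 2001.) For every polynomial $p$ of degree at most two and every $r\ge2$, we have $\|p\|_{L^r}\le Cr^2\|p\|_{L^2}$.

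## B The AUNT Algorithm and Proof of Theorem 1.2

**Notation.** Let $(\mu_I,\Sigma_I)$ be the mean and covariance of $\pi_I$. Write $F=\beta L_S$, $f_T=\sum_{i\in T}f_i$ and $h_T=\sum_{i\in T}h_i$. Call $a$ *central* if $\|a-\mu\|_{\Sigma^{-1}}\le1/32$. Appendix D proves, from Appendix A alone, that for central $a$, convex $f$ and $\theta\sim\pi_S$,

$$\mathbb E\|\nabla f(\theta)-\nabla f(a)\|_\Sigma\le16\,h(f),\tag{2}$$

$$\|\nabla f(a)\|_\Sigma\le11f(a)+16\,h(f)\quad\text{if }f\ge0,\tag{3}$$

$$\mathrm{TV}(\pi_S,\pi_R)\le16\psi\big(\|\nabla f_T(a)\|_\Sigma+16h_T\big).\tag{4}$$

Since $\mathbb E\nabla F=0$, inequality (2) also gives $\|\nabla F(a)\|_\Sigma\le16d$.

A pair $(a,A)$ is *$\rho$-close* to $(b,B)$ if

$$\|a-b\|_{B^{-1}}\le\rho,\qquad\|B^{-1/2}AB^{-1/2}-I\|_F\le\rho .$$

For $\rho\le1$, two successive $\rho$-close steps give a $3\rho$-close pair.

**Theorem B.1 (Soundness).** *Fix $c_1\in(0,1/64]$ and put $\rho=c_1\varepsilon/\Lambda$. For sufficiently small $c_0$, the following holds for every dataset of at most $n$ samples and every $T$. With probability at least $1-3e^{-\Lambda}$, the pair used in the last line of Algorithm 1 is $\rho$-close to $(\mu_R,\Sigma_R)$.*

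**Theorem B.2.** *Let $\alpha>0$ and $\varepsilon,\delta\in(0,1]$. AUNT is $(\varepsilon,\delta)$-certified and $(\alpha,\delta)$-accurate. Its retrain rate is at most $Ckd(\Lambda+1/\alpha)/(\eta n)$.*

### B.1 Theorem B.1 implies certification and accuracy

**Certification.** Let $\Gamma=\mathcal N(\mu_R,\Sigma_R/(128^2\Lambda))$, and change coordinates so that $\Gamma=\mathcal N(0,I)$. A $\rho$-close pair produces the law $\mathcal N(b,B)$ with $\|b\|\le128\rho\sqrt\Lambda$ and $\|B-I\|_F\le\rho$.

Under either law, the log-likelihood ratio has the form

$$\kappa+u^\top\xi+(\xi^\top E\xi-\operatorname{tr}E),\qquad\xi\sim\mathcal N(0,I),$$

where $|\kappa|\le C(\|b\|^2+\rho^2)$, $\|u\|\le C\|b\|$ and $\|E\|_F\le C\rho$. By the Gaussian tail bound and the Hanson–Wright inequality, its absolute value is at most $C\rho\Lambda$ except with probability $e^{-\Lambda}$. Choose $c_1$ so that $C\rho\Lambda\le\varepsilon/2$.

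Now apply Theorem B.1 to $(S,T)$ and to $(R,\emptyset)$. Each output law is $(\varepsilon/2,4e^{-\Lambda})$-indistinguishable from $\Gamma$. They are therefore $(\varepsilon,11e^{-\Lambda})$-indistinguishable from each other, and $11e^{-\Lambda}\le\delta$.

**Accuracy.** It suffices to control the noise in finitely many directions.

**Lemma B.3.** *Suppose $|v^\top(\tilde\theta-\mu)|\le\|v\|_\Sigma/32$ whenever $v$ is a covariate, a coordinate vector, or $\nabla F(\mu)$. Then $F(\tilde\theta)\le\min F+3d$.*

*Proof.* Split $f_0$ by coordinates. Then $F$ is a sum of convex terms $\phi$, each depending on a single projection $v^\top\theta$. For a term with $v\ne0$, the point

$$a=\mu+\frac{v^\top(\tilde\theta-\mu)}{\|v\|_\Sigma^2}\,\Sigma v$$

is central and satisfies $v^\top a=v^\top\tilde\theta$. Applying (2) at $a$ and at $\mu$ gives $\|\nabla\phi(a)-\nabla\phi(\mu)\|_\Sigma\le32h(\phi)$. By convexity,

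$$\phi(\tilde\theta)-\phi(\mu)-\langle\nabla\phi(\mu),\tilde\theta-\mu\rangle\le\langle\nabla\phi(a)-\nabla\phi(\mu),a-\mu\rangle\le h(\phi).$$

Summing gives $F(\tilde\theta)\le F(\mu)+16d/32+d$. Finally, if $\theta^\star$ minimizes $F$, then Jensen's inequality, convexity and integration by parts give

$$F(\mu)-F(\theta^\star)\le\mathbb E\langle\nabla F(\theta),\theta-\theta^\star\rangle=d.\qquad\square$$

Apply the lemma to $R$. For a $\rho$-close pair, the mean error in direction $v$ is at most $\|v\|_{\Sigma_R}/64$, and $\hat\Sigma\preceq2\Sigma_R$. The noise in that direction thus exceeds $\|v\|_{\Sigma_R}/64$ in absolute value with probability at most $2e^{-\Lambda}$. A union bound over at most $n+d+1$ directions gives excess loss at most $3d/\beta=\alpha n$, except with probability $(2(n+d+1)+3)e^{-\Lambda}\le\delta$.

### B.2 Proof of Theorem B.1

**Lemma B.4.** *With probability at least $1-e^{-\Lambda}$, training on $I$ returns a pair that is $\eta$-close to $(\mu_I,\Sigma_I)$.*

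*Proof.* Make $\pi_I$ isotropic. By (F3), each entry of $\theta$ and of $\theta\theta^\top-I$ is centered and has $L^r$ norm at most $Cr^2$. By the Marcinkiewicz–Zygmund and Minkowski inequalities, the Euclidean norm of the vector of all their empirical averages has $L^r$ norm at most $Cdr^{5/2}/\sqrt N$. Markov's inequality with $r=\Lambda$ bounds it by $\eta/2$ with the stated probability. Centering the second moment adds at most $\eta^2/4$. $\square$

**Lemma B.5.** *If $\nu,\nu'$ are log-concave and $\mathrm{TV}(\nu,\nu')\le\tau\le c$, then the mean and covariance of $\nu'$ are $C\psi\tau\log^2(1/\tau)$-close to those of $\nu$.*

*Proof.* Make $\nu$ isotropic. Let $p$ have degree at most two, with $\mathbb E_\nu p=0$ and $\mathbb E_\nu p^2\le1$. By (F3), $\|p\|_{L^4(\nu')}^2\le K\,\mathbb E_{\nu'}p^2$ for a universal $K$. For small $c$, Chebyshev's inequality gives

$$\nu'(|p|>4K)\le\frac1{16K^2}+\tau\le\frac1{4K^2}.$$

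Cauchy–Schwarz now yields $\mathbb E_{\nu'}p^2\le16K^2+\frac12\mathbb E_{\nu'}p^2$, so $\mathbb E_{\nu'}p^2\le C$.

Couple the two distributions so that they differ with probability at most $\tau$. Hölder's inequality and (F3), with $r=\log(1/\tau)$, give

$$|\mathbb E_{\nu'}p|\le Cr^2\tau^{1-1/r}\le C\tau\log^2(1/\tau).$$

Linear $p$ bound the mean. For symmetric $A$ with $\|A\|_F=1$, (F2) permits $p=(\theta^\top A\theta-\operatorname{tr}A)/(2\psi)$. This bounds $\|\mathbb E_{\nu'}\theta\theta^\top-I\|_F$. Centering adds only the squared norm of the mean. $\square$

*Proof of Theorem B.1.* We exclude three events, each of probability at most $e^{-\Lambda}$. The first two are the failures of Lemma B.4 in training and in a possible retraining. The third is that $h_T>\eta$ and $W$ misses $T$, which has probability at most $(1-\eta/d)^m$.

If the algorithm retrains, we are done because $\eta\le\rho$. Otherwise $\hat\mu$ is central, $h_T\le\eta$, and $\|\nabla f_T(\hat\mu)\|_\Sigma\le2\eta$. By (4), $\mathrm{TV}(\pi_S,\pi_R)\le288\psi\eta$. Since $\psi^2\le C\Lambda$, Lemma B.5 shows that $(\mu,\Sigma)$ is close to $(\mu_R,\Sigma_R)$ with parameter

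$$C\psi^2\eta\log^2(1/\eta)\le Cc_0\log^2(1/c_0)\,\varepsilon/\Lambda\le\rho/3.$$

The stored pair is $\eta$-close to $(\mu,\Sigma)$, and $\eta\le\rho/3$. Combining the two steps proves the theorem. $\square$

### B.3 The retrain rate

Let $g_i=\nabla f_i(\hat\mu)$. A random request meets $W$ with probability at most $km/n$. On the event of Lemma B.4, the other test can fail only if $\|\sum_{i\in T}g_i\|_\Sigma>\eta/2$. On that event, (1), (3) and Lemma B.3 give

$$\sum_{i=1}^n\|g_i\|_\Sigma\le11F(\hat\mu)+16d\le11\beta\min L_S+49d\le Cd(1+1/\alpha),$$

because $\min L_S\le n\log2$. By Markov's inequality, the retrain rate is at most

$$\frac{km}n+e^{-\Lambda}+\frac{Ckd(1+1/\alpha)}{\eta n}.$$

As $e^{-\Lambda}\le1/n$, this completes the proof of Theorem B.2. $\square$

### B.4 Drawing the tripwires

A wall may have an enormous gradient on a set of tiny probability, so naive averaging estimates $h_i$ poorly. The following procedure avoids estimating it.

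Draw independent $\theta,\theta'\sim\pi_S$ and condition on the line through them. By the Blaschke–Petkantschin formula, their positions $t,t'$ on the line have density proportional to $|t-t'|^{d-1}e^{-F(t)-F(t')}$. Define

$$H_i=\tfrac12\,\mathbb E\big[(f_i'(t)-f_i'(t'))(t-t')\mid\text{line}\big]\ge0,$$

which is a ratio of two-dimensional integrals. Integration by parts in $t$ gives $\sum_{i=0}^nH_i=d$ on every line. Since $\mathbb EH_i=h_i$, choosing $i$ with probability $H_i/d$ produces a tripwire. Training thus uses $N+2m=\tilde O(d^2/\varepsilon^2)$ log-concave draws in total.

The state can also be rounded. We have $\beta\lambda\operatorname{tr}\Sigma=h_0\le d$ and $\beta\lambda\|\mu\|^2\le2F(\mu)$. The Cramér–Rao inequality gives $\Sigma^{-1}\preceq\beta(\lambda+\sum_i\|x_i\|^2)I$. For inputs and parameters of $O(\log n)$ bits, rounding each stored number to $O(\log(nd))$ bits therefore fits within the slack of Lemma B.4.

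## C Logistic Labels and Proof of Theorem 1.3

**Theorem C.1.** *Fix any covariates and any $\theta^\circ$, and draw the labels independently with $\Pr[y_i=1]=\sigma(x_i^\top\theta^\circ)$. With probability at least $1-1/n$ over the labels, AUNT with $\alpha=3d/n$ has retrain rate at most $Ck(d+\lambda\|\theta^\circ\|^2)\Lambda^2/(\eta^2n)$ for every $k$.*

Here $\beta=1$. Leverage controls the gradients of correctly classified samples, and a standard change of measure handles the others. Let $w_i(\theta)=\sigma'(x_i^\top\theta)$ and $\mathrm{Err}(\theta)=\{i:\ell_i(\theta)>\log2\}$.

**Lemma C.2.** *With probability at least $1-1/n$, the following holds for all $\theta,v\in\mathbb R^d$, where $u_i=\min\{1,(x_i^\top v)^2\}$:*

$$\sum_{i\in\mathrm{Err}(\theta)}u_i+\sum_i(\ell_i(\theta)-\log n)_+\le\sum_i\big(\ell_i(\theta)-\ell_i(\theta^\circ)\big)+4\sum_iw_i(\theta)u_i+Cd\log n .$$

*Proof.* Let $p_i(y)$ and $p_i^\circ(y)$ be the label probabilities under $\theta$ and $\theta^\circ$. Round $p_i(y)$ up to a multiple of $1/n$ to get $q_i(y)$. Round $u_i\mathbf 1\{p_i(y)<1/2\}$ up in the same way to get $a_i(y)$.

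The table $(q,a)$ is determined by the signs of $O(n^2)$ fixed affine functions of $(\theta,v)$. There are therefore at most $(Cn)^{4d}$ tables. For a fixed table, the bound $e^a\le1+2a$ on $[0,1]$ gives

$$\mathbb E\prod_i\frac{q_i(y_i)e^{a_i(y_i)}}{p_i^\circ(y_i)}=\prod_i\sum_yq_i(y)e^{a_i(y)}\le\exp\Big(2+2\sum_{i,y}q_i(y)a_i(y)\Big).$$

By Markov's inequality and a union bound, with probability at least $1-1/n$ every table satisfies

$$\sum_i\big[a_i(y_i)+\log q_i(y_i)+\ell_i(\theta^\circ)\big]\le2\sum_{i,y}q_i(y)a_i(y)+Cd\log n .$$

To finish, use $-\log q_i(y_i)\le\min\{\ell_i(\theta),\log n\}$ and $\sum_yq_i(y)a_i(y)\le2w_i(\theta)u_i+3/n$. $\square$

*Proof of Theorem C.1.* Work on the events of Lemmas B.4 and C.2, and evaluate $w_i$, $\ell_i$ and $\mathrm{Err}$ at $\hat\mu$. Put $s_i=\|x_i\|_\Sigma$ and $B=d\log n+\lambda\|\theta^\circ\|^2$.

Since $|(\log\sigma')'|\le1$, we have $|\sigma(z+t)-\sigma(z)|\ge\sigma'(z)(1-e^{-|t|})$. By (F1), a draw $\theta\sim\pi_S$ satisfies $|x_i^\top(\theta-\hat\mu)|\ge s_i/4$ with probability at least $1/2$. Inequality (2) therefore gives

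$$w_is_i\min\{1,s_i\}\le160h_i.\tag{5}$$

Apply Lemma C.2 at $\hat\mu$ and average over $v\sim\mathcal N(0,\Sigma)$. Here $c\min\{1,s_i^2\}\le\mathbb Eu_i\le\min\{1,s_i^2\}$. Lemma B.3 gives $L_S(\hat\mu)\le L_S(\theta^\circ)+3d$. Together with (1) and (5), this yields

$$\sum_{i\in\mathrm{Err}}\min\{1,s_i^2\}+\sum_i(\ell_i-\log n)_++f_0(\hat\mu)\le CB.\tag{6}$$

We always have $\|g_i\|_\Sigma\le s_i$, and for $i\notin\mathrm{Err}$ we have $\|g_i\|_\Sigma\le2w_is_i$. Call a sample *light* if $s_i\le1$ and *heavy* otherwise. Then (5) and (6) give

$$\sum_{\rm light}\|g_i\|_\Sigma^2\le CB .$$

A heavy sample outside $\mathrm{Err}$ has $\|g_i\|_\Sigma\le320h_i$. By (6), at most $CB$ heavy samples lie in $\mathrm{Err}$, and their losses sum to at most $CB\log n$. Hence (3) gives

$$\sum_{\rm heavy}\|g_i\|_\Sigma\le CB\log n .$$

Using (3) and (6) for $f_0$, we also obtain

$$\Big\|\sum_{\rm light}g_i\Big\|_\Sigma\le\|\nabla F(\hat\mu)\|_\Sigma+\|\nabla f_0(\hat\mu)\|_\Sigma+\sum_{\rm heavy}\|g_i\|_\Sigma\le CB\log n .$$

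Put $\omega=kB\log n/n$. We may assume $\omega\le1$, since otherwise the claim is trivial. The heavy part of $\sum_{i\in T}g_i$ has expected $\Sigma$-norm at most $C\omega$. The light part has expected squared $\Sigma$-norm at most

$$\frac kn\sum_{\rm light}\|g_i\|_\Sigma^2+\frac{k^2}{n^2}\Big\|\sum_{\rm light}g_i\Big\|_\Sigma^2\le C\omega .$$

The gradient test thus fails with probability at most $C\omega/\eta^2$. Adding $km/n+e^{-\Lambda}$ proves the theorem. $\square$

## D Statement and Proof of Theorem 1.1 via Isoperimetry

Nothing in this section is specific to logistic regression. All convex functions are assumed continuously differentiable, with gradients of at most polynomial growth. This assumption serves only to ensure integrability.

**Theorem D.1 (Formal version of Theorem 1.1).** *Let $f_1,\dots,f_n$ be convex, and let $f_0$ be a positive multiple of $\|\theta\|^2$. Put $F=\sum_{i=0}^nf_i$, $\pi_S\propto e^{-F}$ and $\pi_R\propto e^{-F+f_T}$. For every $T\subseteq[n]$ and every central $a$,*

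$$\mathrm{TV}(\pi_S,\pi_R)\le16\psi\big(\|\nabla f_T(a)\|_\Sigma+16h_T\big).$$

### D.1 Proof sketch of Theorem D.1

Leverage measures only the radial component of a gradient. For a convex function, we show that this component controls the full deviation of the gradient from its value at $a$. Isoperimetry then converts a small gradient into a small total variation distance. That step involves the unknown covariance after deletion, which we control by removing $T$ gradually.

### D.2 Proof of Theorem D.1

Change coordinates so that $\mu=0$ and $\Sigma=I$. Thus $\|a\|\le1/32$.

**Lemma D.2.** *Inequalities (2) and (3) hold.*

*Proof.* Let $D(\theta)=f(\theta)-f(a)-\langle\nabla f(a),\theta-a\rangle\ge0$, and put $G=\mathbb E\|\nabla D(\theta)\|$. For independent $\theta,\theta'\sim\pi_S$, convexity gives

$$\langle\nabla D(\theta),\theta'-a\rangle\le D(\theta')+\big[\langle\nabla D(\theta),\theta-a\rangle-D(\theta)\big].$$

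The bracket is nonnegative because $D(a)=0$. We may therefore replace the left side by its positive part. Take expectations, using (F1) in $\theta'$. The two copies of $\mathbb ED$ cancel, leaving

$$\Big(\frac18-\frac1{32}\Big)G\le\mathbb E\langle\nabla D(\theta),\theta-a\rangle\le h(f)+\frac G{32}.$$

Hence $G\le16h(f)$, which is (2). The same display and the sign of the bracket give $\mathbb ED\le\frac32h(f)$.

If $f\ge0$, then $\langle-\nabla f(a),\theta-a\rangle_+\le f(a)+D(\theta)$. Taking expectations gives $\frac3{32}\|\nabla f(a)\|\le f(a)+\frac32h(f)$, which implies (3). $\square$

*Proof of Theorem D.1.* Let $G_T=\mathbb E_{\pi_S}\|\nabla f_T\|$. By (2), $G_T\le\|\nabla f_T(a)\|+16h_T$, so it suffices to prove $\mathrm{TV}(\pi_S,\pi_R)\le16\psi G_T$. We may assume $16\psi G_T<1$.

For $t\in[0,1]$, let $\nu_t\propto e^{-F+tf_T}$ and $\Delta(t)=\mathrm{TV}(\pi_S,\nu_t)$. Each $\nu_t$ is log-concave, and $\Delta$ is continuous by dominated convergence.

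Suppose $\Delta(t)\le1/4$. For a unit vector $v$, Chebyshev's inequality gives $\pi_S(|v^\top\theta|\le2)\ge3/4$, so $\nu_t(|v^\top\theta|\le2)\ge1/2$. By (F1), the covariance of $\nu_t$ is then at most $64I$. Apply (F2) under $\nu_t$ to $g=d\pi_S/d\nu_t$, whose gradient is $-tg\nabla f_T$. We get

$$2\Delta(t)=\mathbb E_{\nu_t}|g-1|\le8\psi\,\mathbb E_{\nu_t}\big[g\|\nabla f_T\|\big]=8\psi G_T.$$

Thus $\Delta(t)\le1/4$ implies $\Delta(t)\le4\psi G_T<1/4$. Since $\Delta(0)=0$, the function $\Delta$ never reaches $1/4$. In particular $\Delta(1)\le4\psi G_T$. $\square$

## E The Lower Bound and Proof of Theorem 1.4

**Theorem E.1.** *Let $\lambda>0$, $d\le n/1000$, and*

$$\frac{Cn\log^2n}{d}\le k\le\frac n{100\log n}.$$

*Every $(1/5,1/20)$-accurate algorithm with a state of at most $cn$ bits has retrain rate above $1/2$ at size $k$ on some dataset.*

If no integer $k$ lies in this range, then $d=O(\log^3n)$. In either case the capacity is $O(n\log^3n/d)$.

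*Proof.* Rescaling the covariates lets us assume $\lambda=n^{-2}$. For large $C$, the hypotheses force $n$ and $d$ to be large.

**The dataset.** Put $D=d-3$, $Q=\lfloor n/1000\rfloor$ and $\kappa=kD/n\ge(C/2)\log^2n$. Write $\theta=(u_1,\dots,u_D,v_1,v_2,v_3)$.

There are three blocks of $Q$ *clauses*. Clause $j$ has a uniform bit $z_j$ and a set $A_j\subseteq[D]$ that omits each element with probability $Q^{-1/\kappa}$. All these choices are independent. Every label is $1$, and we specify each sample by its logit $x^\top\theta$:

- For each $l\in[D]$, a *switch* has logit $-n^2u_l$.
- Clause $j$ in block $a$ has logit $n^2z_j\big(\sum_{l\in A_j}u_l-v_a\big)$.
- The remaining samples are divided evenly among the logits $v_1,v_2,v_3$, so that each receives at least $0.33n$.

Let $O$ be the set of deleted switches and $t=|O|$. Call clause $j$ *closed* if $A_j\cap O=\emptyset$. Call $t$ *typical* if $|t-\kappa|\le10\sqrt\kappa$. For typical $t$, let $J$ be the first retained clause that is the only closed clause of its block. If $t$ is atypical or there is no such clause, $J$ is undefined.

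**An accurate output reveals $z_J$.** Let $J$ lie in block $a$, and suppose $L_R(\theta)\le\min L_R+n/5$. Then $L_R(\theta)\le n$, so every retained logit is at least $-n$.

If $z_J=1$, then clause $J$ and its switches, all of which are retained, force $v_a\le(D+1)/n\le0.01$.

Now let $z_J=0$, and suppose $v_a\le0.01$. Add $10$ to $v_a$ and to every $u_l$ with $l\in O$. No retained logit decreases, because every other clause of block $a$ meets $O$. Each of at least $0.32n$ retained samples with logit $v_a$ has its loss reduced by at least $0.68$. Since $\lambda\|\theta\|^2\le2n$, the regularizer grows by at most $10\sqrt{2n\lambda d}+50\lambda d\le1$. The total decrease exceeds $n/5$, a contradiction.

Hence an accurate output satisfies $\mathbf 1\{v_a\le0.01\}=z_J$.

**The index $J$ is usually defined.** The variable $t$ has mean $\kappa$ and variance at most $\kappa$, so it is typical with probability at least $0.99$. Given such a request, the clauses are closed independently, each with probability $Q^{-t/\kappa}\in[0.99/Q,1.01/Q]$. Each block then has exactly one closed clause with probability at least $0.35$.

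The expected number of deleted clauses is at most $0.03Q$. So the probability that $t$ is typical and some deleted clause is closed is at most $0.031$. Therefore

$$\Pr[J\text{ is defined}]\ge0.99\,(1-0.65^3)-0.031\ge0.68 .$$

**A small state cannot predict $z_J$.** Let $V$ consist of all the sets $A_j$, the indices of the deleted non-switch samples, the bits of the deleted clauses, and the state. Given $V$, the set $O$ is a uniform $t$-subset of $[D]$, independent of $z$. The index $J$, the decision to retrain, and any output given without retraining depend only on $V$, $O$ and fresh coins.

For a retained clause, put $b_j=|2\Pr[z_j=1\mid V]-1|$, and put $b_j=0$ otherwise. The retained bits are independent and uniform given everything in $V$ except the state. Subadditivity of entropy and Pinsker's inequality therefore give $\sum_j\mathbb Eb_j^2\le2cn$.

For typical $t$, let $O,O'$ be independent uniform $t$-subsets of $[D]$. The moment generating function of $|O\cap O'|$ is at most that of $\mathrm{Bin}(t,t/D)$ (Hoeffding, 1963). Hence

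$$\Pr[A_j\cap(O\cup O')=\emptyset]=Q^{-2t/\kappa}\,\mathbb E\,Q^{|O\cap O'|/\kappa}\le\frac{1.01^2}{Q^2}\exp\Big(\frac{t^2}D\big(Q^{1/\kappa}-1\big)\Big)\le\frac2{Q^2},$$

since the exponent is at most $8(k/n)\log Q\le0.08$. It follows that $\sum_j\mathbb E\Pr[J=j\mid V]^2\le6/Q$.

Let $\mathcal E$ be the event that $J$ is defined and no retrain occurs. On $\mathcal E$, guess $z_J=\mathbf 1\{v_a\le0.01\}$. By Cauchy–Schwarz, for small $c$,

$$\Pr[\mathcal E,\text{ right}]-\Pr[\mathcal E,\text{ wrong}]\le\mathbb E\sum_j\Pr[J=j\mid V]\,b_j\le\sqrt{12cn/Q}\le0.05 .$$

Accuracy gives $\Pr[\mathcal E,\text{ wrong}]\le0.05$, so $\Pr[\mathcal E]\le0.15$. Averaged over the random dataset, the retrain rate is at least $0.68-0.15>1/2$. Some fixed dataset attains at least this average. $\square$
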